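# A SHORT PROOF OF TARDOS'S APPROXIMATION THEOREM FOR CONCURRENT MULTI-COMMODITY FLOWS

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We give a short, self-contained proof of the main theorem of Tardos [9]: in a directed or undirected network with uniform capacities, a feasible concurrent flow within a factor $1-\epsilon$ of the optimum can be computed in $O(nm^2k\epsilon^{-1}(k+\epsilon^{-1}))$ time. The network has $n$ nodes, $m$ arcs and $k$ commodities, and time is counted in arithmetic operations, as in [9]. Our algorithm makes $m\lceil 2/\epsilon\rceil^2$ iterations, each of which finds one shortest path per commodity. Even with the Bellman–Ford method this takes only $O(nm^2k\epsilon^{-2})$ time. The analysis is a single induction, whose main step compares the denominators of two fractions.

Tardos, following Shahrokhi and Matula [8], reroutes flow under exponential arc lengths. The simplest earlier proof known to us comes from Young's packing algorithm [10], which only adds flow. It estimates exponentials and logarithms to bound the total length from above and below. It then needs an a priori bound on the optimum to count the iterations, and a fast shortest path routine to absorb a factor $\log m$. The step rule of Garg and Könemann [5] can replace the bound on the optimum, but requires a separate argument to count the steps. The proof below needs none of these ingredients. Our aim is simplicity, and faster algorithms are known; see [7, Table 1].

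We keep the incremental scheme of [5, 10], but take the potential and the form of the lengths from the upper barrier that Batson, Spielman and Srivastava [1] devised for spectral sparsification. It was extended to matrices of arbitrary rank by de Carli Silva, Harvey and Sato [3]. Reciprocal barriers were also used for flows, in a rerouting method, by Fratta, Gerla and Kleinrock [4], and Bienstock and Raskina [2] showed that this method gives an approximation scheme. Our contribution is the observation that the upper barrier of [1] and shortest paths suffice to prove the theorem, together with a one-line verification of the barrier step. We are not aware of an earlier proof along these lines.

## 2 Definitions and Preliminaries

Let $G=(V,E)$ have $n$ nodes and $m$ arcs, where $m\ge n$ as in [9]. In the directed problem, flows are nonnegative and paths respect the directions of the arcs. In the undirected problem a path may also cross an arc backwards, which is recorded as negative flow.

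The commodities form a set $K$ of $k\ge 1$ pairs $(i,j)$ of distinct nodes, with demands $d(i,j)>0$. A *multi-commodity flow* $f$ of *throughput* $z\ge0$ consists of an $(i,j)$-flow $f_{i,j}$ of value $z\,d(i,j)$ for each commodity. Its *load* on an arc $e$ is
$$f(e)=\sum_{(i,j)\in K}|f_{i,j}(e)|.$$
It is *feasible* if no load exceeds the common capacity of the arcs. The concurrent flow problem asks for a feasible flow of the largest possible throughput, which we call $z^*$.

If the capacity is zero, or some commodity has no path, then the zero flow is optimal. These cases can be recognized in $O(km)$ time, and we exclude them. We choose units so that the capacity is $1$.

For a length function $l:E\to\mathbb R_{>0}$, let $\mathrm{dist}_l(i,j)$ be the least length of an $(i,j)$-path, and put
$$l^*=\sum_{e\in E}l(e),\qquad D(l)=\sum_{(i,j)\in K}d(i,j)\,\mathrm{dist}_l(i,j)>0 .$$
The only fact we need about the optimum is the standard weak duality bound.

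**Lemma 2.1** *Every length function satisfies $z^*D(l)\le l^*$.*

**Proof:** Take an optimal flow $f$. Orient each arc so that $f_{i,j}$ is nonnegative, and decompose $f_{i,j}$ into cycles and $(i,j)$-paths. The paths carry $z^*d(i,j)$ units in all, so
$$z^*d(i,j)\,\mathrm{dist}_l(i,j)\le\sum_e l(e)\,|f_{i,j}(e)|.$$
Sum over the commodities and use $f(e)\le1$. □

## 3 The invariant conditions

Fix a positive integer $q$, which will determine the accuracy. We build the flow in a network whose capacities start at $mq$ and grow by one in each iteration, and we scale it down at the end. Each arc $e$ keeps a *reserve* $r(e)$ of unused capacity.

We say that a multi-commodity flow $f$ and a function $r:E\to\mathbb R$ are *$t$-good* if the following hold.

1. $f(e)+r(e)\le mq+t$ for every arc $e$.
2. $r(e)>0$ for every arc $e$, and $\sum_e 1/r(e)\le 1/q$.
3. The throughput of $f$ is at least $t\cdot\frac{q}{q+1}\,z^*$.

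The zero flow, with $r(e)=mq$ on every arc, is $0$-good.

## 4 The algorithm

The algorithm starts from this $0$-good pair and repeats the iteration in Figure 1. The idea is that one more unit of capacity lowers $\sum_e1/r(e)$ by at least an amount $\Delta$. The iteration spends $\Delta$ on new flow, using the arc lengths as prices.

> **Lengths.** Put $w(e)=\dfrac1{r(e)+1}$ for every arc, and let
> $$\Delta=\sum_e w(e)^2,\qquad l(e)=w(e)\,\bigl(w(e)+\Delta\bigr).$$
>
> **Flow.** Put $\sigma=\Delta/D(l)$. For every $(i,j)\in K$, send $\sigma\,d(i,j)$ more units along one shortest $(i,j)$-path with respect to $l$.
>
> **Reserves.** Let $h(e)$ be the total amount just sent over $e$, counting both directions positively. Replace $r(e)$ by $r'(e)=r(e)+1-h(e)$.

Figure 1: One iteration.

**Lemma 4.1** *An iteration turns a $t$-good pair into a $(t+1)$-good pair.*

**Proof:** *Condition 1.* The load on $e$ grows by at most $h(e)$, so $f(e)+r(e)$ grows by at most $1$.

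*Condition 2.* Let $x(e)=l(e)h(e)\ge0$. The new flow travels on shortest paths, so $\sum_e x(e)=\sigma D(l)=\Delta$. In particular $x(e)\le\Delta$. Omitting the argument $e$, we have on every arc
$$
r'\;=\;\frac1w-\frac{x}{w(w+\Delta)}\;\ge\;\frac1w-\frac{x}{w(w+x)}\;=\;\frac1{w+x}\;>\;0. \tag{$*$}
$$
Therefore
$$
\sum_e\frac1{r'}\;\le\;\sum_e(w+x)\;=\;\sum_e(w+w^2)\;\le\;\sum_e\frac1r\;\le\;\frac1q ,
$$
where we used $\frac1r-w=\frac1{r(r+1)}\ge w^2$.

*Condition 3.* Since $w<1/r$, we have $l^*=\Delta+\Delta\sum_e w\le\Delta(1+1/q)$. By Lemma 2.1, the throughput grows by
$$
\sigma=\frac{\Delta}{D(l)}\;\ge\;\frac{\Delta}{l^*}\,z^*\;\ge\;\frac q{q+1}\,z^*. \qquad\square
$$

**Remark:** The preservation of condition 2 is the diagonal case of the upper barrier shift in [1, Lemma 3.3] and [3, Lemma 19], with $\Delta$ in place of the exact drop in the potential. Line $(*)$ replaces both the matrix inversion formula and the continuity argument used there. The bound on $l^*$ corresponds to the first half of the proof of [1, Lemma 3.5]. The lower barrier of those papers is not needed.

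**Lemma 4.2** *One iteration takes $O(nmk)$ time.*

**Proof:** The Bellman–Ford method finds each of the $k$ shortest paths in $O(nm)$ time. Computing the lengths and updating the flows and reserves takes $O(m+nk)$ time. □

## 5 The number of iterations

It remains to iterate until the initial capacity $mq$ is small compared with the capacity added since.

**Theorem 5.1** *Let $0<\epsilon<1$. For the directed or the undirected concurrent flow problem with uniform capacities, a feasible flow of throughput at least $(1-\epsilon)z^*$ can be found with $O(nm^2k\epsilon^{-2})$ arithmetic operations and comparisons. In particular, it can be found in $O(nm^2k\epsilon^{-1}(k+\epsilon^{-1}))$ time.*

**Proof:** Take $q=\lceil2/\epsilon\rceil$ and perform $t=mq^2$ iterations. By Lemma 4.1 the resulting pair is $t$-good. Divide the flow by $mq+t=mq(q+1)$. The result is feasible by conditions 1 and 2. By condition 3 its throughput is at least
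$$
\frac{mq^2}{mq(q+1)}\cdot\frac q{q+1}\,z^*
=\Bigl(1-\frac1{q+1}\Bigr)^2z^*
\;\ge\;\Bigl(1-\frac2{q+1}\Bigr)z^*
\;\ge\;(1-\epsilon)z^* .
$$
There are $O(m\epsilon^{-2})$ iterations, so Lemma 4.2 gives the running time. □

**Remark:** The same proof applies to arbitrary positive capacities $u(e)$. Measure the loads $f(e)$ and $h(e)$ in units of $u(e)$, and compute the paths and $D(l)$ with respect to the lengths $l(e)/u(e)$, keeping $l^*=\sum_e l(e)$. Lemma 2.1 and the identity $\sum_e l(e)h(e)=\sigma D(l)$ remain true, and nothing else changes.

## References

[1] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41 (2012), 1704–1721. arXiv:0808.0163.

[2] D. Bienstock and O. Raskina. Asymptotic analysis of the flow deviation method for the maximum concurrent flow problem. *Mathematical Programming* 91 (2002), 479–492.

[3] M. K. de Carli Silva, N. J. A. Harvey and C. M. Sato. Sparse sums of positive semidefinite matrices. *ACM Transactions on Algorithms* 12 (2016). arXiv:1107.0088.

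[4] L. Fratta, M. Gerla and L. Kleinrock. The flow deviation method: an approach to store-and-forward communication network design. *Networks* 3 (1973), 97–133.

[5] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing* 37 (2007), 630–652.

[6] Lemma numbers quoted from [1] and [3] refer to the arXiv versions of those papers.

[7] V. Kolmogorov. Multiplicative weights for mixed block constraints and maximum multicommodity flow. arXiv:2611.01920, 2026.

[8] F. Shahrokhi and D. W. Matula. The maximum concurrent flow problem. *Journal of the ACM* 37 (1990), 318–334.

[9] É. Tardos. Improved approximation algorithm for concurrent multi-commodity flows. Technical report, Cornell University, 1989.

[10] N. E. Young. Randomized rounding without solving the linear program. *Proceedings of the Sixth ACM-SIAM Symposium on Discrete Algorithms*, 1995, 170–178. arXiv:cs/0205036.
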